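# ON LEARNING WITH A CONCURRENT VERIFIER: OPTIMAL VC-TYPE RATES FOR ANY NUMBER OF LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A *concurrent verifier* (CV) restricts the outputs of a scoring model to the labels that satisfy a requirement. The existing generalization bounds for learning with a CV grow with the number of labels. We show that this dependence can be removed whenever the differences between two scores form a class of finite pseudo-dimension $d$. The results hold for every requirement and all countable input and label spaces. If the CV returns the best feasible label, $m$ examples suffice for error $L^*+O(\sqrt{L^*d/m}+d/m)$, where $L^*$ is the error of the best verified model. If the CV samples from the softmax over feasible labels, they suffice for squared Hellinger error $O(d\ln(em/d)/m)$ plus a constant times that of the best verified model. No margin or bound on the scores is assumed. Both rates match worst-case lower bounds that use only two labels. The learners always satisfy the requirement. They are randomized, are not computationally efficient, and output predictors outside the verified class. The last of these features is unavoidable.

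## 1 INTRODUCTION

Many applications need a guarantee that a model's outputs obey given rules. A concurrent verifier (Nishino et al., 2022) provides one. Given a score $h(x,y)$ and a requirement $c(x,y)\in\{0,1\}$, it discards the labels with $c(x,y)=0$ and lets the model choose among the rest. The central statistical question is how much data the combined system needs.

Nishino et al. (2022) gave a margin bound that holds for every requirement. Anonymous (n.d.) studied verified logistic regression, incorrect verifiers, and requirements over several inputs. The multi-class bounds in both papers are proportional to the number of labels $K$. Classical dimension arguments give a factor $\ln K$ instead. Verifiers, however, are most useful when the output is a sentence, a schedule, or a joint assignment. There $\ln K$ is the length of the output, and $K$ may be infinite.

A sharper uniform convergence bound cannot remove this factor. Every learner that selects a model from the verified class may need $\Omega(\ln K)$ examples, even when comparing two labels is a problem of constant dimension (Proposition 6.3). We show that other learners avoid it. Let $d<\infty$ be the pseudo-dimension of the score differences, and assume countable input and label spaces. Our findings are the following.

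**Maximizing verifiers:** Under every requirement, a randomized predictor attains excess error $O(\sqrt{L^*d/m}+d/m)$. This has no logarithmic factor and is the optimal rate of binary classification (§5).

**Sampling verifiers:** Under every requirement, the verified softmax model can be learned at squared Hellinger rate $O(d\ln(em/d)/m)$. Misspecification costs a constant factor on the approximation error. Nothing is assumed about the normalizing constant beyond finiteness. In the worst case over classes, the rate is optimal already for $K=2$ (§6).

**Unknown requirements:** If the requirement is only known to lie in a class of VC dimension $d'$, both bounds hold with $d+d'$ in place of $d$. Feasibility then becomes a probabilistic guarantee (§7).

**Requirements over multiple samples:** For linear scores, both bounds apply to whole $n$-tuples with no dependence on $n$. For a verifier that fixes one output at a time, the first bound does so for every score class with finite $d$ (§8).

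These are results on sample complexity. We do not give polynomial-time learners.

### 1.1 USE CASES

**Selecting among verified candidates:** A network scores programs or plans, and a checker removes the invalid ones. Section 5 bounds the data needed in terms of the network alone, however many candidates remain.

**Constrained probabilistic models:** Conditional random fields with hard constraints normalize a score over a complicated feasible set. Section 6 shows that, for estimation in Hellinger distance, the complexity of this normalization does not enter the sample bound.

## 2 RELATED WORK

Empirical risk minimization (ERM) learns a multi-class problem with a $\ln K$ overhead over the Natarajan dimension (Daniely et al., 2015). Daniely & Shalev-Shwartz (2014) removed $K$ for linear scores, at the price of a logarithm of the accuracy. They also showed that proper learning can fail. General learnability is characterized by the DS dimension (Brukhim et al., 2022). In terms of the DS and Natarajan dimensions, the realizable rate is known up to constants and the agnostic rate up to logarithms (Cohen et al., 2025; Pabbaraju, 2026). Applying these results here would first require a bound on the DS dimension of a nonlinear score class under an arbitrary requirement. For two labels, the rate in Theorem 5.1 is due to Mathiasen et al. (2026), following Hanneke et al. (2024).

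The closest technique comes from adversarial robustness. Improving on Montasser et al. (2019), Montasser (2026) showed by a leave-one-out analysis that bagging learns VC classes robustly with sample complexity linear in the dimension. If rival labels are treated as perturbations, his argument yields the case $L^*=0$ of Theorem 5.1. We borrow the idea of fixing a rival against the averaged vote. The new steps are a vote against rival sets of several sizes, which gives coefficient one on $L^*$ without logarithms, and the domination lemma behind Theorem 6.1.

Bounds for conditional density estimation usually measure the complexity of the normalized densities (Bilodeau et al., 2023). That complexity can be of order $\ln K$ when $d\le2$. Baraud & Chen (2024) obtain VC-type Hellinger bounds for one-parameter exponential families. Ranking-based contrastive estimation avoids normalization but takes a noise distribution as input (Ma & Collins, 2018). We show that an adequate noise distribution can always be learned. Our proof also uses a multiplicative-weights step modeled on the list construction of Cohen et al. (2025), importance resampling (Rubin, 1987), and the tests of Baraud & Birgé (2018).

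## 3 PRELIMINARIES

Let $\mathcal X$ and $\mathcal Y$ be countable, with $K=|\mathcal Y|\le\infty$. Each input $x$ has a nonempty set $\mathcal Y_x\subseteq\mathcal Y$ of *feasible* labels. A sample consists of $m$ independent examples from an arbitrary distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$. Its labels need not be feasible. We write $p_{\mathcal D}(y\mid x)$ for the conditional distribution of the label.

A *predictor* is a conditional distribution $\pi(y\mid x)$ supported on $\mathcal Y_x$. We use the error and the squared Hellinger distance
$$L_{\mathcal D}(\pi)=\mathbb E_{(x,y)\sim\mathcal D}[1-\pi(y\mid x)],\qquad \mathsf H^2(p,q)=\tfrac12\,\mathbb E_x\sum_y\Big(\sqrt{p(y\mid x)}-\sqrt{q(y\mid x)}\Big)^2 .$$
The total variation distance $\mathrm{TV}$ is also averaged over $x$, and $\mathsf H^2\le\mathrm{TV}$. We write $u_+=\max(u,0)$. The letter $C$ denotes a universal constant that may change between occurrences.

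**Definition 3.1.** (Comparison dimension) A *ranker* $g$ assigns to each $x$ a total order $\succ_{g,x}$ on $\mathcal Y_x$ with a top element $g(x)$, which is its prediction. The *comparison dimension* of a class of rankers is the VC dimension of the sets $\{(x,y,y'):y\succ_{g,x}y'\}$.

**Definition 3.2.** (Odds dimension) The *odds dimension* of a class $\mathcal P$ of predictors is the VC dimension of the sets
$$\{(x,y,y',t):\ t>0,\ p(y\mid x)>t\,p(y'\mid x)\},\qquad p\in\mathcal P .$$

We use Sauer's lemma throughout: a family of VC dimension at most $d$ has at most $(eN/d)^d$ traces on $N\ge d$ points.

## 4 CONCURRENT VERIFIER

Let $\mathcal H\subseteq\mathbb R^{\mathcal X\times\mathcal Y}$ be a score class. A requirement $c$ defines $\mathcal Y_x=\{y:c(x,y)=1\}$. The *maximizing* and *sampling* verifiers turn $h$ into
$$h_c(x)=\operatorname*{argmax}_{y\in\mathcal Y_x}h(x,y),\qquad p_{h,c}(y\mid x)=\frac{c(x,y)\,e^{h(x,y)}}{\sum_{y'\in\mathcal Y_x}e^{h(x,y')}} .$$
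Ties are broken by a fixed enumeration of $\mathcal Y$. When we use one of these verifiers, we assume that its maximum is attained or its sum is finite. For linear scores, $p_{h,c}$ is the verified logistic model of Anonymous (n.d., §5) with the score of forbidden labels sent to $-\infty$.

For margin $\rho$, the bound of Nishino et al. (2022) has complexity term $\frac{4K}{\rho}\mathcal R_m(\Pi_1(\mathcal H))$, where $\mathcal R_m(\Pi_1(\mathcal H))$ is the Rademacher complexity of the single-label scores. For requirements over $n$ inputs, Anonymous (n.d., Theorem 8.2) obtains $\frac{4K\sqrt{2n}}{\rho}\mathcal R_{mn}(\Pi_1(\mathcal H))$.

We instead use the pseudo-dimension of score differences,
$$d(\mathcal H)=\text{VC dimension of the sets }\{(x,y,y',t):h(x,y)-h(x,y')>t\},\quad h\in\mathcal H .$$
For every $c$, the rankers that order $\mathcal Y_x$ by score have comparison dimension at most $d(\mathcal H)$. This is because each comparison, or its negation, has the form $h(x,y)-h(x,y')>0$. Likewise, $\{p_{h,c}:h\in\mathcal H\}$ has odds dimension at most $d(\mathcal H)$. The normalizer cancels, and comparisons that involve an infeasible label do not depend on $h$.

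Linear scores $\langle w,\phi(x,y)\rangle$ with $w\in\mathbb R^W$ have $d(\mathcal H)\le W$. A scorer with $W$ real parameters, evaluated by $\tau$ arithmetic operations and comparisons, has $d(\mathcal H)=O(W\tau)$ (Goldberg & Jerrum, 1995). This covers ReLU networks. If each label has its own parameters, $d(\mathcal H)$ itself can grow with $K$. Unlike the margin bounds, our results say nothing when $d(\mathcal H)=\infty$.

## 5 MAXIMIZING VERIFIERS

**Theorem 5.1.** *Let $\mathcal G$ be a class of rankers with comparison dimension at most $d$, where $1\le d<\infty$. There is a learner such that, for every $\mathcal D$, $m\ge1$ and $\delta\in(0,1)$, its predictor $\hat\pi$ satisfies with probability at least $1-\delta$*
$$L_{\mathcal D}(\hat\pi)\le L^*+C\left(\sqrt{\frac{L^*\,(d+\ln(1/\delta))}{m}}+\frac{d+\ln(1/\delta)}{m}\right),$$
*where $L^*=\inf_{g\in\mathcal G}\mathbb P[g(x)\ne y]$. In particular, this holds for $\{h_c:h\in\mathcal H\}$ under every requirement $c$ whenever $d(\mathcal H)\le d$.*

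The learner is built from the following rule. Given a sample $S$, keep each example independently with probability $1/2$. Let $g_T$ minimize the number of errors on the kept examples $T$. For a test input $x$ and $y\in\mathcal Y_x$, define the *vote of $y$ against $k$ rivals* by
$$v_k(y)=\min_{Z\subseteq\mathcal Y_x\setminus\{y\},\ |Z|\le k}\ \mathbb P_T\big[y\succ_{g_T,x}z\text{ for all }z\in Z\big].$$
Let $\hat E$ be the least number of errors of a ranker on $S$. Let $\lambda=2^{-J}$ be the largest power of two that is at most $\frac1{32}\sqrt{d/(d+\hat E)}$. Set $\kappa_0=\lambda$ and $\kappa_l=2^{l-1}\lambda$ for $1\le l\le J$, so that $\sum_l\kappa_l=1$. The rule is
$$\bar v(y)=\sum_{l=0}^J\kappa_l\,v_{4^l}(y),\qquad \pi_S(y\mid x)=\min\left\{1,\ \frac{(\bar v(y)-7\lambda)_+}{1-10\lambda}\right\}.\tag{1}$$
These numbers sum to at most one. The learner averages $\pi_{S_{t-1}}$ over $m/2<t\le m$, where $S_j$ denotes the first $j$ examples. It gives any remaining mass to a default feasible label.

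The proof is in Appendix B. Votes against few rivals generalize well, but they can overcount the total probability. Votes against many rivals nearly form a distribution, but they generalize less well. The weights $\kappa_l$ turn both defects into convergent series.

The rate cannot be improved, even when the verifier leaves only two labels.

**Proposition 5.2.** *Suppose the rankings of $\mathcal H$ shatter $d\ge2$ triples $(x_i,y_i,y_i')$ with distinct inputs. Then there is a requirement, allowing at most two labels per input, with the following property. For all $m\ge d$ and $\tau\in[0,1/4]$, every learner has expected excess error at least $C^{-1}(\sqrt{\tau d/m}+d/m)$ on some distribution with $L^*\le\tau$.*

The proof is in Appendix D. Distinct inputs can always be arranged if inputs carry a tag in $\mathbb N$ that the requirement may read and the scores ignore. In that setting, $\mathcal H$ is learnable under every requirement if and only if its rankings have finite comparison dimension, and two-label requirements are the hardest ones up to constants.

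## 6 SAMPLING VERIFIERS

With a sampling verifier, an observed label need not beat its rivals. Its likelihood also involves a normalizer, whose dependence on $h$ is not controlled by $d(\mathcal H)$ alone. The label space still does not affect the rate.

**Theorem 6.1.** *Let $\mathcal P$ be a class of predictors with odds dimension at most $d$, where $1\le d<\infty$. There is a randomized learner such that, for every $\mathcal D$, $m\ge d$ and $\delta\in(0,1)$, its predictor $\hat p$ satisfies with probability at least $1-\delta$*
$$\mathsf H^2(p_{\mathcal D},\hat p)\le C\left(\inf_{p\in\mathcal P}\mathsf H^2(p_{\mathcal D},p)+\frac{d\ln(em/d)+\ln(1/\delta)}{m}\right).$$
*In particular, this holds for $\{p_{h,c}:h\in\mathcal H\}$ under every requirement $c$ whenever $d(\mathcal H)\le d$.*

The proof is in Appendix C. Its main step is a domination lemma. From $O(d)$ examples, and without knowing $p$, one can construct a distribution that is at least $p/768$ on a constant fraction of new examples. This holds for every $p\in\mathcal P$ and every data distribution. Multiplicative weights then give a proposal $q$ with $p\le O(m/d)\,q$ on almost all the data. After that, each model can be simulated by choosing among $O((m/d)^2)$ draws from $q$, and this number takes the place of $K$.

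The logarithm is necessary, and it appears with two labels.

**Proposition 6.2.** *For all $m\ge d\ge1$, there is a score class with $K=2$ and $d(\mathcal H)\le d$ such that, with $c\equiv1$, every learner has $\mathbb E\,\mathsf H^2(p_{\mathcal D},\hat p)\ge C^{-1}d\ln(em/d)/m$ on some well-specified distribution.*

Learning time verification, as defined by Nishino et al. (2022), selects a member of the verified class. Neither theorem can be achieved in that way. The following adapts an example of Daniely & Shalev-Shwartz (2014).

**Proposition 6.3.** *For every $m\ge1$, there is a score class with $d(\mathcal H)\le2$ and $K\le16^m$ such that the following holds with $c\equiv1$. Every learner that outputs some $h_c$ has expected error at least $1/3$ on a distribution with $L^*=0$. Every learner that outputs some $p_{h,c}$ has expected squared Hellinger error at least $1/4$ on a distribution where the best model has at most $1/K$.*

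Both propositions are proved in Appendix D.

## 7 UNKNOWN REQUIREMENTS

Anonymous (n.d., §7) considers a true requirement $c^*$ that the verifier cannot evaluate, and estimates violations by annotating the model's outputs. Our theorems allow the requirement to be learned jointly with the scores, from ordinary labeled examples.

**Corollary 7.1.** *Let $\mathcal C$ be a class of requirements with VC dimension at most $d'$ on $\mathcal X\times\mathcal Y$, and let $d(\mathcal H)\le d$. If all labels are treated as feasible, Theorems 5.1 and 6.1 hold with dimension $d+d'$ and with the infimum taken over all $(h,c)\in\mathcal H\times\mathcal C$.*

*Proof.* Let the pair $(h,c)$ rank the labels allowed by $c$ first, and order each of the two groups by score. Every comparison in Definitions 3.1 and 3.2 is determined by $c(x,y)$, $c(x,y')$ and one thresholded score difference. If $N\ge d+d'$ points are shattered, Sauer's lemma gives $2^N\le(2eN/(d+d'))^{2(d+d')}$. Hence $N=O(d+d')$. ∎

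Suppose the true labels satisfy $c^*$ almost surely. Then $\hat\pi$ violates $c^*$ with probability at most $L_{\mathcal D}(\hat\pi)$, and $\hat p$ does so with probability at most $2\mathsf H^2(p_{\mathcal D},\hat p)$.

## 8 REQUIREMENTS OVER MULTIPLE SAMPLES

Now let $c(\mathbf x,\mathbf y)$ constrain $n$ input-output pairs. An example is a whole tuple, and the pairs within it may be dependent. Following Anonymous (n.d., §8), the score of a tuple is $\frac1n\sum_jh(x_j,y_j)$.

**Corollary 8.1.** *For linear scores with $W$ parameters and every requirement over $n$ pairs, Theorems 5.1 and 6.1 hold for tuples with $d=W$.*

*Proof.* The tuple score is linear in the same $W$ parameters. ∎

Here the error, including $L^*$, is the probability that any coordinate is wrong. It upper-bounds the coordinate-wise error used in that paper.

A *stepwise* verifier chooses $y_1,\dots,y_n$ in turn. At step $j$, it maximizes $h((\mathbf x,y_{<j}),y)$ over the labels that keep the prefix extendable to a feasible tuple. Constrained greedy decoding has this form.

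**Corollary 8.2.** *For a stepwise verifier with $d(\mathcal H)\le d$, Theorem 5.1 holds for tuples with the same $d$, for every $n$ and every requirement.*

*Proof.* Order two feasible tuples by the scores at the first position where they differ. This lexicographic order is total, and its top element is the stepwise output. Each comparison of tuples is a single comparison of scores. ∎

For autoregressive prediction, Joshi et al. (2025) gave bounds logarithmic in the length, and Hanneke et al. (2026) removed the length in the realizable case. Corollary 8.2 is agnostic and linear in $d$.

## 9 CONCLUSION

When score differences have finite pseudo-dimension, learning with a CV has the same worst-case statistical rates as learning with two labels. This holds for every requirement, for both prediction and sampling. The dependence on $K$ is a cost of selecting a single verified model. Efficient versions of the two learners, and equally sharp scale-sensitive versions, are left open.

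## REPRODUCIBILITY STATEMENT

The appendices contain the remaining proofs and state the external results they use.

## A TWO STANDARD TOOLS

The first tool is the suffix-averaging argument of Aden-Ali et al. (2023), with a benchmark loss added. Mathiasen et al. (2026) also use a conversion of this type. We write $z_{-i}$ for a sequence with its $i$th example removed.

**Lemma A.1.** *Let $\ell(S;z)\in[0,1]$ depend on $S$ only as a multiset, and let $f(z)\in[0,1]$ have mean $\mu$ under $\mathcal D$. Suppose that for every $N\le m$ and every $z_1,\dots,z_N$,*
$$\sum_i\ell(z_{-i};z_i)\le F+\sqrt{aF}+a,\qquad F=\sum_if(z_i).$$
*Let $I=\{t:m/2<t\le m\}$ and $r=(a+\ln(3/\delta))/m$. Then with probability at least $1-\delta$,*
$$\frac1{|I|}\sum_{t\in I}\mathbb E_{z\sim\mathcal D}\,\ell(S_{t-1};z)\le\mu+C(\sqrt{\mu r}+r).$$

*Proof.* Fix $\eta\in(0,1]$ and $u=\ln(3/\delta)$. Let $U$ be a sum of adapted $[0,1]$ variables, and let $V$ be the sum of their conditional means. By the multiplicative Chernoff bound for martingales, each of
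$$U\le(1+\eta)V+2u/\eta,\qquad V\le(1+\eta)U+2u/\eta$$
holds with probability at least $1-\delta/3$. We apply these three times. Put $\ell_t=\ell(S_{t-1};z_t)$ and $F_t=\sum_{j\le t}f(z_j)$.

In forward time, the conditional mean of $\ell_t$ is $\mathbb E_z\ell(S_{t-1};z)$. The second inequality bounds the sum of these means in terms of $\sum_{t\in I}\ell_t$.

In backward time, condition on the multiset $S_t$ and on $z_{t+1},\dots,z_m$. Then $z_t$ is uniform in $S_t$, so the conditional mean of $\ell_t$ is at most $((1+\eta)F_t+2a/\eta)/t$. The first inequality bounds $\sum_{t\in I}\ell_t$ in terms of these quantities.

Finally, $\sum_{t\in I}1/t\le1$. Hence $\sum_{t\in I}F_t/t$ is a sum of independent $[0,1]$ variables with total mean $|I|\mu$, and the first inequality applies again.

Together these give
$$\sum_{t\in I}\mathbb E_z\ell(S_{t-1};z)\le(1+\eta)^4|I|\mu+C(a+u)/\eta .$$
Take $\eta=\min\{1,\sqrt{r/\mu}\}$. ∎

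The second tool is an offset Rademacher bound in the style of Liang et al. (2015). For independent uniform signs $\sigma_i$, write $\sigma(A)=\sum_{i\in A}\sigma_i$.

**Lemma A.2.** *Let $\mathcal A$ be a family of subsets of a $b$-element set, with VC dimension at most $V$, where $V\ge1$. For $\theta,\nu\in(0,1]$,*
$$\mathbb E\max_{A\in\mathcal A}\big[\sigma(A)-\theta|A|\big]\le2\theta\nu b+\frac{CV\ln(e/\nu)}{\theta}.$$

*Proof.* By Haussler (1995), for every $u\in(0,1]$ the family has a net of size at most $(C/u)^V$ and radius $ub$ in symmetric difference. Let $A'$ be the net point of $A$ for $u=\nu$. Then
$$\sigma(A)-\theta|A|\le[\sigma(A')-\theta|A'|]+\theta\nu b+[\sigma(A)-\sigma(A')].$$
For each fixed $A'$ we have $\mathbb E\,e^{2\theta(\sigma(A')-\theta|A'|)}\le1$. So the first bracket has expected maximum at most $V\ln(C/\nu)/(2\theta)$. Chaining through the nets for $u=\nu4^{-j}$ bounds the expected maximum of the last bracket by
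$$C\sum_{j\ge0}\sqrt{\nu4^{-j}bV\ln(C4^{j+1}/\nu)}\le C\sqrt{\nu bV\ln(e/\nu)}\le\theta\nu b+\frac{CV\ln(e/\nu)}\theta .\qquad∎$$

## B PROOF OF THEOREM 5.1

Choose the minimizer $g_T$ as a function of the multiset of kept examples. Then $\pi_S$ depends on $S$ only as a multiset.

**Step 1: the rule has total mass at most one.** Let $Y$ be a set of at most $k+1$ feasible labels. For $y\in Y$, the vote $v_k(y)$ is at most the probability that $y$ is the top element of $Y$. Hence $\sum_{y\in Y}v_k(y)\le1$. In particular, at most $k$ labels have $v_k(y)>1/k$, and so $\sum_y(v_k(y)-1/k)_+\le1$.

Since $\sum_l\kappa_l4^{-l}\le2\lambda$, convexity gives $\sum_y(\bar v(y)-2\lambda)_+\le1$. If two or more labels have $\bar v(y)>7\lambda$, it follows that $\sum_y(\bar v(y)-7\lambda)_+\le1-10\lambda$. Otherwise at most one label receives mass in (1). In both cases the total is at most one.

**Step 2: the leave-one-out setting.** Fix any sequence $z_i=(x_i,y_i)$, $i\in[N]$. Let $E^*$ be the least number of errors of a ranker on it. Let $T$ be a uniformly random subset of $[N]$, and put
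$$e_i=\mathbb P[g_T(x_i)\ne y_i\mid i\in T].$$
On $T$, the ranker $g_T$ makes no more errors than the best ranker for the whole sequence. Taking expectations gives
$$\sum_ie_i\le E^*.\tag{2}$$

For feasible $y_i$, let $v_{i,k}$ be the vote $v_k(y_i)$ computed from the sample $z_{-i}$ at the input $x_i$. The random subset in that computation is distributed as $T$ conditioned on $i\notin T$. For now, fix one value $\lambda=2^{-J}\le1/32$ and put $\bar v_i=\sum_l\kappa_lv_{i,4^l}$. We claim that
$$\sum_{i:\ y_i\text{ feasible}}(1-\bar v_i-e_i-3\lambda)_+\le Cd/\lambda.\tag{3}$$

**Step 3: proof of (3).** Let $B$ be the set of indices with a positive summand, and let $b=|B|$. For $i\in B$, let $Z_{i,l}$ be the union of rival sets attaining $v_{i,4^j}$ for $j=0,\dots,l$. These sets increase with $l$, and $|Z_{i,l}|\le2\cdot4^l$. Both $B$ and the rival sets are determined by the sequence. Neither depends on $T$.

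For a ranker $g$, let $A_l(g)$ consist of those $i\in B$ for which $l$ is the first level at which some member of $Z_{i,l}$ is ranked above $y_i$. Membership of $i$ is determined by at most $2\cdot4^l$ comparisons. If the family $\{A_l(g):g\in\mathcal G\}$ shatters $u\ge d$ indices, then $2^u\le(2e4^lu/d)^d$. Its VC dimension is therefore at most $Cd(l+1)$.

Define
$$\alpha_l=\sum_{i\in B}\mathbb P[i\in A_l(g_T)\mid i\notin T],\qquad \beta_l=\sum_{i\in B}\mathbb P[i\in A_l(g_T)\mid i\in T].$$
The sets $A_l(g)$ are disjoint, and $g$ errs on all their members. Thus
$$\sum_l\beta_l\le\sum_{i\in B}e_i.\tag{4}$$

The choice of rivals gives $\sum_{i\in B}(1-v_{i,4^l})\le\sum_{j\le l}\alpha_j$. Put $\theta_j=2^{j-2}\lambda$. For $j\ge1$ we have $\sum_{l\ge j}\kappa_l=1-2\theta_j$. For $j=0$ we have $2\theta_0\alpha_0\le\lambda b/2$. Hence
$$\sum_{i\in B}(1-\bar v_i)\le\frac{\lambda b}2+\sum_{j=0}^J(1-2\theta_j)\alpha_j.\tag{5}$$

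Let $\sigma_i=1$ if $i\notin T$, and $\sigma_i=-1$ otherwise. Then
$$(1-\theta_j)\alpha_j-(1+\theta_j)\beta_j=2\,\mathbb E\big[\sigma(A_j(g_T))-\theta_j|A_j(g_T)|\big].$$
Apply Lemma A.2 with $\nu=4^{-j}$, divide by $1+\theta_j$, and use $(1-\theta_j)/(1+\theta_j)\ge1-2\theta_j$. This gives
$$(1-2\theta_j)\alpha_j-\beta_j\le2^{-j}\lambda b+\frac{Cd(j+1)^2}{2^j\lambda}.$$
Summing over $j$ and using (4) and (5), we obtain
$$\sum_{i\in B}(1-\bar v_i-e_i)\le\tfrac52\lambda b+Cd/\lambda ,$$
which proves (3).

**Step 4: conclusion.** Suppose the rule trained on $z_{-i}$ uses the value $\lambda$ and $y_i$ is feasible. By (1),
$$1-\pi_{z_{-i}}(y_i\mid x_i)\le\frac{(1-3\lambda-\bar v_i)_+}{1-10\lambda}\le(1+20\lambda)\big[e_i+(1-\bar v_i-e_i-3\lambda)_+\big].$$
If $y_i$ is infeasible, the left side equals $e_i=1$.

On every $z_{-i}$ we have $\hat E\in\{E^*-1,E^*\}$. So at most two values of $\lambda$ occur, and each is within a constant factor of $\lambda^*=\sqrt{d/(d+E^*)}$. Apply (3) once for each value and use (2):
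$$\sum_i\big(1-\pi_{z_{-i}}(y_i\mid x_i)\big)\le(1+C\lambda^*)(E^*+Cd/\lambda^*)\le E^*+C\big(\sqrt{dE^*}+d\big).$$

Finally, fix a ranker $g$ with error at most $L^*+d/m$, and let $f(x,y)=\mathbf 1[g(x)\ne y]$. On every sequence, $E^*\le\sum_if(z_i)$. Lemma A.1 with $a=Cd$ proves the theorem. ∎

## C PROOF OF THEOREM 6.1

We use three independent samples of size $m$, which changes only the constant. We may assume $m\ge6000d$, since the bound is otherwise trivial for large $C$. We may also replace $\mathcal P$ by a countable subclass that is dense under pointwise convergence. This leaves the infimum unchanged and settles measurability. A *subdistribution* is a nonnegative vector with sum at most one.

### C.1 Dominating every model on a constant fraction of the data

**Lemma C.1.** *Let $N=6000d$. There is a rule that assigns to each multiset $S$ of $N-1$ examples and each input $x$ a subdistribution $Q_S(\cdot\mid x)$, with the following property. For every $p\in\mathcal P$ and every $z_1,\dots,z_N$, at least $N/16$ indices satisfy*
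$$p(y_i\mid x_i)\le768\,Q_{z_{-i}}(y_i\mid x_i).$$

*Proof.* Consider the payoff
$$G(Q;z,p)=\frac1N\sum_i\min\left\{1,\ \frac{48\,Q_{z_{-i}}(y_i\mid x_i)}{p(y_i\mid x_i)}\right\},$$
where a term with zero denominator equals one. An index that violates the desired inequality has a term below $1/16$. It therefore suffices to find $Q$ with $G\ge1/8$ for all $(z,p)$.

The set of rules is convex, and it is compact in the product topology. The payoff is continuous and concave in $Q$. By the minimax theorem for such payoffs (Fan, 1953), it suffices to achieve $\mathbb EG\ge1/8$ against each finitely supported prior on $(z,p)$.

Let $(X,Y,P)$ be drawn from such a prior, where $X$ and $Y$ are the vectors of inputs and labels. Since $G$ is invariant under permutations of the examples, we may assume that the prior is too. Let $q_i$ be the conditional law of $Y_i$ given $(X,Y_{-i})$. By exchangeability, these laws come from a single rule $Q$. For this rule,
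$$\mathbb EG\ge\gamma:=\mathbb P\big[P(Y_i\mid X_i)\le48\,q_i(Y_i)\big].$$
We show that $\gamma\ge1/8$.

For each $i$, draw three independent rivals $Z_{i1},Z_{i2},Z_{i3}$ from $q_i$. Say that $p$ *wins at $i$* if
$$\frac{p(Y_i\mid X_i)}{q_i(Y_i)}>\frac{p(Z_{ij}\mid X_i)}{q_i(Z_{ij})}\qquad\text{for }j=1,2,3 .$$
All denominators are positive almost surely. Draw an independent uniform subset $T\subseteq[N]$. Using fresh randomness, draw $P'$ from the conditional law of $P$ given $(T,X,Y_T)$. We estimate the probability that $P'$ wins at $i$ in three ways.

*Outside $T$.* Suppose $i\notin T$, and condition on $(T,X,Y_{-i},P')$. The four labels $Y_i,Z_{i1},Z_{i2},Z_{i3}$ are then independent with law $q_i$. So $P'$ wins with probability at most $1/4$.

*Inside $T$.* Suppose $i\in T$. Given $(T,X,Y_T)$, the models $P$ and $P'$ are independent and identically distributed, and $(X_i,Y_i)$ is fixed. Hence $P'(Y_i\mid X_i)\ge P(Y_i\mid X_i)$ with probability at least $1/2$. Each ratio $P'(Z_{ij}\mid X_i)/q_i(Z_{ij})$ has expectation at most one, so it exceeds $48$ with probability at most $1/48$. The event defining $\gamma$ is independent of $T$. Therefore $P'$ wins with probability at least $1/2-\gamma-1/16$.

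*The two probabilities are close.* Let $W_i(p)$ indicate that $p$ wins at $i$. Given $(X,Y,Z)$, the vector $W(p)$ is determined by $3N$ odds comparisons. It therefore takes at most $(3eN/d)^d$ values as $p$ varies. Let $\sigma_i=1$ for $i\in T$, and $\sigma_i=-1$ otherwise. These signs are independent of $(X,Y,Z)$. Averaged over $i$, the difference between the two winning probabilities is
$$\frac2N\,\mathbb E\sum_i\sigma_i\big(W_i(P')-\tfrac12\big)\le\frac2N\,\mathbb E\max_{p}\sum_i\sigma_i\big(W_i(p)-\tfrac12\big)\le\sqrt{\frac{2d\ln(3eN/d)}N}\le\frac1{16}.$$
The middle step is the maximal inequality for finitely many sub-Gaussian variables.

Thus $1/2-\gamma-1/16-1/4\le1/16$, and $\gamma\ge1/8$. ∎

### C.2 Dominating every model on almost all the data

Put $s=6000d-1$, $R=m/d$ and $M=768\cdot32\,R$.

**Lemma C.2.** *There is a rule that assigns subdistributions $\bar Q_S(\cdot\mid x)$ to each multiset $S$ of fewer than $m$ examples, with the following property. For every $N\le m$, every $z_1,\dots,z_N$ and every $p\in\mathcal P$, the set*
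$$B=\{i:\ p(y_i\mid x_i)>M\,\bar Q_{z_{-i}}(y_i\mid x_i)\}$$
*has size at most $Cd\ln(em/d)$.*

*Proof.* We first define an online procedure. It has one expert for each $s$-element set $J\subseteq[m]$ of rounds. Once all rounds in $J$ have passed, the expert predicts $f_J$, the rule of Lemma C.1 applied to the examples of those rounds. Before that it predicts zero.

All weights start at one, and the procedure predicts the weighted average $g$ of the experts. After seeing $(x,y)$, it doubles the weight of each expert with $f_J(y\mid x)>R\,g(y\mid x)$. By Markov's inequality, those experts hold at most a $1/R$ fraction of the weight. The total weight therefore stays at most $\binom ms(1+1/R)^m\le\binom mse^d$. So each expert is doubled at most
$$\Lambda=\log_2\binom ms+2d\le Cd\ln(em/d)$$
times.

To define $\bar Q_S$, order $S$ uniformly at random and take a prefix whose length is uniform in $\{0,\dots,|S|\}$. Let $\bar Q_S$ be the expected prediction of the procedure after this prefix.

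Now run the procedure on a uniformly random ordering of $z_1,\dots,z_N$. Let $g_i$ be the probability it gives to $y_i$ when $z_i$ arrives. Then $\mathbb Eg_i=\bar Q_{z_{-i}}(y_i\mid x_i)$. The set $B$ does not depend on the ordering.

Assume $|B|>s$, since otherwise we are done. Let $J$ be the rounds occupied by the first $s$ members of $B$. These members form a uniform $s$-subset of $B$. Adding a uniformly chosen further member gives a uniform $(s+1)$-subset in which the added member is uniform. By Lemma C.1, in expectation at least $(|B|-s)/16$ of the later members satisfy $p(y_i\mid x_i)\le768f_J(y_i\mid x_i)$.

By Markov's inequality, in expectation at most $|B|/32$ members of $B$ have $g_i>32\,\mathbb Eg_i$. A later member with the first property and without the second satisfies
$$f_J(y_i\mid x_i)\ge\frac{p(y_i\mid x_i)}{768}>32R\,\mathbb Eg_i\ge R\,g_i ,$$
so it doubles the weight of $J$. Hence $(|B|-s)/16-|B|/32\le\Lambda$, which gives $|B|\le32\Lambda+2s$. ∎

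### C.3 Selection from a finite class

The next lemma is known (Baraud & Birgé, 2018). We include a proof to show that the input distribution need not be known.

**Lemma C.3.** *Given a finite class $\mathcal F$ of predictors and $m$ examples, one can select $\hat f\in\mathcal F$ such that, with probability at least $1-\delta$,*
$$\mathsf H^2(p_{\mathcal D},\hat f)\le48\min_{f\in\mathcal F}\mathsf H^2(p_{\mathcal D},f)+C\ln(|\mathcal F|/\delta)/m .$$

*Proof.* For $f,f'\in\mathcal F$, put $\psi=(\sqrt{f'}-\sqrt f)/(\sqrt{f'}+\sqrt f)\in[-1,1]$, with $0/0=0$. Let $\Psi(f,f')$ be its sample mean. Select $\hat f$ to minimize $\max_{f'}\Psi(f,f')$.

Write $H_f=\mathsf H(p_{\mathcal D},f)$, $r=\sqrt{p_{\mathcal D}}$ and $u=(\sqrt f+\sqrt{f'})/2$. Integrals are over the input distribution and counting measure on the labels. We have $\int u^2\psi=0$ and $\int(r-u)^2\le\frac12(H_f+H_{f'})^2$. Therefore
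$$\mathbb E\psi=\int(r-u)^2\psi+H_f^2-H_{f'}^2\le\tfrac52H_f^2-\tfrac14H_{f'}^2,$$
$$\mathbb E\psi^2\le\big(\|r-u\|_2+\|u\psi\|_2\big)^2\le4(H_f^2+H_{f'}^2).$$

Let $f$ minimize $H_f$, and put $\xi=C\ln(|\mathcal F|/\delta)/m$. By Bernstein's inequality, with probability at least $1-\delta$ we have $\Psi(f,f')\le3H_f^2-H_{f'}^2/8+\xi$ for all $f'$. Since $\Psi$ is antisymmetric,
$$H_{\hat f}^2/8-3H_f^2-\xi\le\Psi(\hat f,f)\le\max_{f'}\Psi(f,f')\le3H_f^2+\xi .\qquad∎$$

### C.4 The learner

Fix $p\in\mathcal P$ whose squared Hellinger distance from $p_{\mathcal D}$ is within $d/m$ of the infimum. It is used only in the analysis. Put $\varepsilon=(d\ln(em/d)+\ln(1/\delta))/m$. Each of the three samples is allowed failure probability $\delta/3$.

**First sample: a proposal.** Apply Lemma A.1 to $\ell(S;(x,y))=\mathbf 1[p(y\mid x)>M\bar Q_S(y\mid x)]$ with $f\equiv0$. Lemma C.2 supplies its hypothesis.

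Let $\bar q$ be the average of $\bar Q_{S_{t-1}}$ over $t\in I$. If $p>2M\bar q$ at an example, then $p>M\bar Q_{S_{t-1}}$ there for at least half of these $t$. Choose a predictor $q$ that is positive and at least $\bar q/2$ on every feasible label. Then the set $U=\{(x,y):p(y\mid x)>4Mq(y\mid x)\}$ satisfies $\mathcal D(U)\le C\varepsilon$. Since $p\le2p_{\mathcal D}+2(\sqrt p-\sqrt{p_{\mathcal D}})^2$,
$$\mathbb E_x\sum_{y:(x,y)\in U}p(y\mid x)\le C\varepsilon+4\mathsf H^2(p_{\mathcal D},p).\tag{6}$$

**Simulation from the proposal.** Let $k=\lceil4Mm/d\rceil=O((m/d)^2)$. A *seed* $\omega$ consists of an input $x$, independent labels $Z_1,\dots,Z_k\sim q(\cdot\mid x)$, and independent standard exponential variables $E_1,\dots,E_k$. For $p'\in\mathcal P$, let $j_{p'}(\omega)$ be the least index that maximizes
$$\frac{p'(Z_j\mid x)}{q(Z_j\mid x)\,E_j}.$$
Let $\tilde p'(\cdot\mid x)$ be the law of the selected label. It is supported on $\mathcal Y_x$.

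Consider the model $p$, fix $x$, and write $w=p/q$. Given the labels, index $j$ is selected with probability proportional to $w(Z_j)$, unless all these weights vanish. Since $\mathbb Ew(Z_j)=1$, Jensen's inequality gives, whenever $p(y\mid x)>0$,
$$\tilde p(y\mid x)\ge k\,q(y\mid x)\,\mathbb E\frac{w(y)}{w(y)+\sum_{j=2}^kw(Z_j)}\ge\frac{k\,p(y\mid x)}{w(y)+k-1}.$$
Outside $U$, this is at least $(1-4M/k)\,p(y\mid x)$. As $4M/k\le d/m$, (6) yields
$$\mathrm{TV}(p,\tilde p)\le C\varepsilon+4\mathsf H^2(p_{\mathcal D},p).\tag{7}$$

**Second sample: a finite class.** Extend each input of the second sample to a seed. For each vector of selected indices that some model produces on these seeds, keep one such model $p'$. Let $\mathcal F$ consist of the corresponding predictors $\tilde p'$.

The index $j_{p'}(\omega)$ is determined by at most $k^2$ odds comparisons. So on any $2m$ seeds there are at most $\Pi=(2emk^2/d)^d$ index vectors. In particular, $|\mathcal F|\le\Pi$ and $\ln\Pi\le Cd\ln(em/d)$.

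We use the double-sampling bound of Blumer et al. (1989). If a family of sets has at most $\Pi$ traces on any $2m$ points, then with probability at least $1-\delta/3$, every member that misses $m$ independent points has mass at most $C\ln(6\Pi/\delta)/m$. Apply it to the sets $\{\omega:j_{p'}(\omega)\ne j_p(\omega)\}$. The kept model $p'$ that agrees with $p$ on all the seeds then satisfies
$$\mathrm{TV}(\tilde p,\tilde p')\le\mathbb P_\omega[j_{p'}(\omega)\ne j_p(\omega)]\le C\varepsilon .$$
Combining this with (7),
$$\min_{f\in\mathcal F}\mathsf H^2(p_{\mathcal D},f)\le2\mathsf H^2(p_{\mathcal D},p)+2\,\mathrm{TV}(p,\tilde p')\le10\,\mathsf H^2(p_{\mathcal D},p)+C\varepsilon .$$

**Third sample: selection.** Apply Lemma C.3 to $\mathcal F$. Since $\ln|\mathcal F|\le Cd\ln(em/d)$, the selected predictor satisfies the bound of the theorem. ∎

## D PROOFS OF THE LOWER BOUNDS

*Proof of Proposition 5.2.* Allow exactly $y_i$ and $y_i'$ at $x_i$, and one label elsewhere. The verified class realizes all binary labelings of $x_1,\dots,x_d$. For such a class, Theorems 14.1 and 14.5 of Devroye et al. (1996) give two lower bounds on the worst-case expected excess error:

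- $\frac{d-1}{2em}(1-\frac1m)$ when $L^*=0$;
- $e^{-8}\sqrt{\tau(d-1)/(24m)}$ when $L^*=\tau\in(0,1/4]$ and $m\ge9(d-1)/(2\tau)$.

Both are proved by averaging over a prior, so they cover randomized learners. When the second bound does not apply, $\sqrt{\tau d/m}=O(d/m)$ and the first suffices. ∎

*Proof of Proposition 6.2.* Let $N$ be the least integer with $N\ge16$ and $N\ln N\ge2m/d$. Then $1/N\ge C^{-1}d\ln(em/d)/m$. Take the uniform distribution on $\mathcal X=[d]\times[N]$, with labels $\{0,1\}$. For $a\in[N]^d$, let $h_a((i,j),1)=\ln3$ if $j=a_i$, and let all other scores be zero. Two comparisons in the same block $i$ cannot be shattered, so $d(\mathcal H)\le d$.

Label $1$ has probability $3/4$ at $(i,a_i)$ and $1/2$ elsewhere. Draw $a$ uniformly. Two parameters that differ only in $a_i$ give sample distributions at Kullback–Leibler divergence $m\ln3/(4dN)\le0.14\ln N$. By Fano's inequality, every estimate of $a_i$ is wrong with probability at least $1/2$.

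Estimate $a_i$ by a maximizer of $\hat p(1\mid(i,j))$ over $j$. When this estimate is wrong, $\hat p$ is off by at least $1/8$ at some input of block $i$. That input contributes at least $1/(128dN)$ to $\mathsf H^2$. Summing over the blocks gives expected error at least $1/(256N)$. ∎

*Proof of Proposition 6.3.* Let $\mathcal X=[4m]$. The labels are a symbol $\ast$ and all $2m$-element subsets of $\mathcal X$, so $7\le K\le16^m$. For each such subset $A$, set $h_A(x,\ast)=0$, set $h_A(x,A)=2\ln K$ for $x\in A$, and set every other score to $-2\ln K$.

The difference $h_A(x,y)-h_A(x,y')$ is the same for all $A\notin\{y,y'\}$. So one side of every thresholded comparison contains at most two hypotheses. Shattering three comparisons requires four on each side. Hence $d(\mathcal H)\le2$.

Choose $A$ uniformly, draw inputs uniformly from its complement, and label them all $\ast$. The model $h_A$ has zero error, and its softmax has squared Hellinger error at most $1/K$.

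If $u\le m$ distinct inputs have been seen, every point lies outside $A$ with posterior probability at least $(2m-u)/(4m-u)\ge1/3$. So any set $A'$ chosen by the learner has expected input mass at least $1/3$. On $A'$, the maximizing verifier errs. The sampling verifier gives $\ast$ probability at most $K^{-2}$ there, so its squared Hellinger error at each such input is at least $1-1/K\ge3/4$. Both claims follow. ∎
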